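# Simultaneous Estimation of Several Order Restricted Location Parameters of Symmetric Log-Concave Distributions Under a Bowl-Shaped Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Misra (2023) proved that pooling two estimates which violate a known order reduces the risk in a symmetric bivariate location model, when both coordinates carry the same convex loss. They asked for a multivariate extension. We consider $\theta_1\le\dots\le\theta_p$ for arbitrary $p$, with independent errors having a common symmetric log-concave density. We show that the absolute error of *each coordinate* of the pooled (isotonic) estimator is stochastically smaller than that of the unrestricted estimator, and we bound the gain from below. Thus the losses need be neither convex nor the same for different coordinates. For independent errors and $p\ge3$, this appears to have been known only under normality. The result extends to a class of dependent errors. For independent unimodal errors, we show that an exponential tail bound is necessary. Finally, we show that the dominance of the Brewster–Zidek type estimator does not extend to any $p\ge3$: its risk can exceed that of the unrestricted estimator by an arbitrarily large factor.

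**Keywords:** Bowl-shaped loss; Isotonic regression; Log-concave density; Restricted parameter space; Stochastic domination.

## 1. Introduction

Location parameters of several populations are often known to satisfy $\theta_1\le\dots\le\theta_p$. In a dose-response experiment, for example, the mean response may be known to increase with the dose. The experimenter then wants an estimator which respects this order and which, at each dose, is more likely than the raw estimate to fall within a given tolerance of the truth. General accounts of such problems are given by Barlow et al. (1972) and Robertson et al. (1988).

Garg and Misra (2023) studied the case $p=2$ with an exchangeable, centrally symmetric error density and the loss $W(a_1-\theta_1)+W(a_2-\theta_2)$, where $W$ is even and convex. Their main theorem, obtained by the technique of Stein (1964), says that an equivariant estimator is improved by pooling its coordinates whenever they are out of order. In particular, the unrestricted best location equivariant estimator (BLEE) $\mathbf X$ is dominated by its isotonic regression, which depends on neither the density nor the loss. Following Brewster and Zidek (1974) and Kubokawa (1994), they also obtained a dominating generalized Bayes estimator. They left the multivariate case open.

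For a common convex $W$, the multivariate form of their main theorem follows from a classical deterministic inequality: replacing $\mathbf a$ by its isotonic regression cannot increase $\sum_iW(a_i-\theta_i)$ (Robertson et al., 1988, Section 1.6). This inequality says nothing about non-convex losses, or about losses that differ between coordinates.

For such losses, the closest earlier results are the following. Lee (1981) proved that isotonic regression reduces the mean squared error of each coordinate for independent normal observations. Kelly (1989) strengthened this to stochastic domination, and Hwang and Peddada (1994) treated elliptically symmetric models. An elliptical law with independent coordinates is normal, so these results do not cover independent Laplace, logistic or uniform errors.

Outside elliptical models, Garg and Misra (2021) and Hamura and Kubokawa (2022) obtained componentwise results for $p=2$. Kubokawa and Saleh (1994) improved on the usual estimator of the smallest of several parameters, by estimators built from the density and the loss. Soloff et al. (2019) found the law of each coordinate of the isotonic regression under exchangeable errors when all the $\theta_i$ are equal.

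In this paper we prove that, for every $p$ and every symmetric log-concave error density, the isotonic regression $\boldsymbol\delta^*$ of $\mathbf X$ satisfies
$$P_{\boldsymbol\theta}(|\delta_i^*-\theta_i|\le t)\ \ge\ P_{\boldsymbol\theta}(|X_i-\theta_i|\le t)\tag{1.1}$$
for all $i$, all $t>0$ and all ordered $\boldsymbol\theta$.

The bivariate argument rests on the conditional symmetry of the average error given the differences. For $p\ge3$ independent, identically distributed (i.i.d.) errors with finite mean, this symmetry forces normality (Kagan et al., 1965). We use two other tools. One is an inequality for first passage times of random walks with log-concave steps. The other is a deterministic inequality which separates the effects of the observations on the two sides of $X_i$.

Section 2.1 contains the main theorem, and Section 2.2 shows that a tail condition is necessary. Section 2.3 shows that the generalized Bayes result does not extend to $p\ge3$. Section 3 gives an application, and Section 4 concludes.

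## 2. Improved estimators for several ordered location parameters

Let $p\ge2$ and $X_i=\theta_i+Z_i$, $i=1,\dots,p$, where $\boldsymbol\theta$ lies in
$$\Theta_0=\{\boldsymbol\theta\in\mathbb R^p:\theta_1\le\dots\le\theta_p\}.$$

**Assumption A1.** $Z_1,\dots,Z_p$ are i.i.d. with an even log-concave density $f$.

We write $\bar F(z)=P(Z_1>z)$. We denote the interior of the support of $f$ by $(-b,b)$, where $0<b\le\infty$. The loss is
$$L(\boldsymbol\theta,\mathbf a)=\sum_{i=1}^pW_i(a_i-\theta_i),\tag{2.1}$$
and $R(\boldsymbol\theta,\boldsymbol\delta)$ is the corresponding risk.

**Assumption A2.** Each $W_i:\mathbb R\to[0,\infty)$ is even, and is nondecreasing on $[0,\infty)$.

Under these assumptions $\mathbf X$ is an unrestricted BLEE. Its isotonic regression, that is, its Euclidean projection on $\Theta_0$, has coordinates
$$\delta_i^*(\mathbf X)=\max_{j\le i}\ \min_{k\ge i}\ \frac{X_j+\dots+X_k}{k-j+1}.\tag{2.2}$$
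For $p=2$ this is the Stein type improvement of the BLEE given by Garg and Misra (2023).

Below, $\mathbf 1$ is the vector of ones, $\mathbf e_j$ is the $j$th unit vector, $x_+=\max(x,0)$, and $I(\cdot)$ is an indicator.

### 2.1. Coordinatewise Improvement Over the BLEE

We use two standard facts. First, marginals of log-concave functions are log-concave (Prékopa, 1973). Second, a log-concave $u:\mathbb R\to[0,\infty)$ satisfies
$$u(x)u(y)\ge u(x')u(y')\quad\text{if } x,y\in[x',y']\text{ and }x+y=x'+y'.\tag{2.3}$$

For nonnegative functions on $\mathbb R$, write $g\preceq\tilde g$ if $g(y)\tilde g(x)\le g(x)\tilde g(y)$ for all $x<y$. The first lemma is well known from the theory of total positivity (Karlin, 1968).

**Lemma 2.1.1.**

(i) If $g$ is log-concave and $h\ge0$, then $g\preceq g(\cdot-h)$.

(ii) If $g\preceq\tilde g$, then $gI_{(0,\infty)}\preceq\tilde gI_{(0,\infty)}$.

(iii) If $g\preceq\tilde g$ are integrable, and $u$ is bounded and log-concave, then $u*g\preceq u*\tilde g$.

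*Proof.* Part (i) follows from (2.3), and (ii) is immediate. For (iii), let $x<y$. Then $(u*g)(x)(u*\tilde g)(y)-(u*g)(y)(u*\tilde g)(x)$ equals
$$\iint_{s<s'}\big[u(x-s)u(y-s')-u(x-s')u(y-s)\big]\big[g(s)\tilde g(s')-g(s')\tilde g(s)\big]\,ds\,ds'.$$
Both brackets are nonnegative. ∎

For $n\ge2$ and $\mathbf w\in\mathbb R^n$, define the first passage probability
$$Q_n(\mathbf w)=P\Big(\sum_{l\le k}(Z_l+w_l)>0\text{ for }1\le k<n,\quad \sum_{l\le n}(Z_l+w_l)\le0\Big).$$
The next lemma is the key step.

**Lemma 2.1.2.** Under (A1), for all $\mathbf a\in[0,\infty)^n$ and $t\ge0$,
$$Q_n(\mathbf a-t\mathbf 1)\ge Q_n(\mathbf a+t\mathbf 1).$$

*Proof.* The convolution of $f$ with a centred normal density is positive, even and log-concave. It tends to $f$ in $L^1$ as the normal variance tends to $0$, so the corresponding values of $Q_n$ converge. We may therefore assume that $f>0$ everywhere.

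With the convention $s_0=s_n=0$, put
$$\kappa(\mathbf w)=\int_{(0,\infty)^{n-1}}\prod_{l=1}^nf(s_l-s_{l-1}-w_l)\,ds_1\cdots ds_{n-1}\ \in(0,\infty).$$
Integrating over the final position $-y$ of the walk gives
$$Q_n(\mathbf w)=\int_0^\infty\kappa(\mathbf w+y\mathbf e_n)\,dy.$$
Since $\mathbf a+y\mathbf e_n\in[0,\infty)^n$, it suffices to prove
$$\kappa(\mathbf a-t\mathbf 1)\ge\kappa(\mathbf a+t\mathbf 1)\quad\text{for all }\mathbf a\in[0,\infty)^n.\tag{2.4}$$

*Step 1: time reversal.* Substitute $s_l'=s_{n-l}$. As $f$ is even,
$$\prod_lf(s_l-s_{l-1}-t)=\prod_lf(s'_l-s'_{l-1}+t).$$
Hence $\kappa(t\mathbf 1)=\kappa(-t\mathbf 1)$.

*Step 2: decreasing ratios.* We claim that, for all $\mathbf w\in\mathbb R^n$, all $h,k\ge0$ and all indices $j,m$,
$$\kappa(\mathbf w)\,\kappa(\mathbf w+h\mathbf e_j+k\mathbf e_m)\le\kappa(\mathbf w+k\mathbf e_m)\,\kappa(\mathbf w+h\mathbf e_j).\tag{2.5}$$
The claim is symmetric in $(j,h)$ and $(m,k)$, so let $j\le m$. For $s\in\mathbb R$, define
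$$g_1(s)=f(s-w_1),\qquad g_l(s)=\int_0^\infty g_{l-1}(x)f(s-x-w_l)\,dx\quad(2\le l\le n).$$
Define $\tilde g_l$ in the same way from $\mathbf w+h\mathbf e_j$. All these functions are integrable, and they are log-concave by Prékopa's theorem.

Since $\tilde g_j=g_j(\cdot-h)$, Lemma 2.1.1(i) gives $g_j\preceq\tilde g_j$. Repeated use of parts (ii) and (iii) then gives $g_m\preceq\tilde g_m$.

If $m=n$, put $H=g_n$ and $\tilde H=\tilde g_n$. If $m<n$, let
$$v(s_m)=I(s_m>0)\int_{(0,\infty)^{n-1-m}}\prod_{l=m+1}^nf(s_l-s_{l-1}-w_l)\,ds_{m+1}\cdots ds_{n-1},$$
where $s_n=0$ and there is no integration if $m=n-1$. The function $u(x)=v(-x)$ is bounded and log-concave, and it does not involve $w_1,\dots,w_m$. Put $H=u*g_m$ and $\tilde H=u*\tilde g_m$.

In both cases $H\preceq\tilde H$. Adding $y$ to $w_m$ translates $g_m$ and $\tilde g_m$ by $y$. Therefore
$$\kappa(\mathbf w+y\mathbf e_m)=H(-y),\qquad\kappa(\mathbf w+h\mathbf e_j+y\mathbf e_m)=\tilde H(-y).$$
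The inequality $H(0)\tilde H(-k)\le H(-k)\tilde H(0)$ is now exactly (2.5).

*Step 3: conclusion.* By (2.5), each ratio $\kappa(\mathbf w+k\mathbf e_m)/\kappa(\mathbf w)$ with $k\ge0$ is nonincreasing in every coordinate of $\mathbf w$. Adding the coordinates of $\mathbf a$ one at a time expresses $\kappa(\mathbf w+\mathbf a)/\kappa(\mathbf w)$ as a product of translates of such ratios. So this ratio is also nonincreasing in every coordinate of $\mathbf w$, and
$$\frac{\kappa(\mathbf a+t\mathbf 1)}{\kappa(t\mathbf 1)}\le\frac{\kappa(\mathbf a-t\mathbf 1)}{\kappa(-t\mathbf 1)}.$$
The denominators are equal by Step 1. This proves (2.4). ∎

The case $n=2$, $\mathbf a=\mathbf 0$ says that $(Z_1+Z_2)/2$ is more peaked than $Z_1$, which is due to Proschan (1965).

For $t>0$ and $\lambda\ge0$, let $G(t,\lambda)=Q_2(-t,\lambda-t)-Q_2(t,\lambda+t)$. Explicitly,
$$G(t,\lambda)=\int_0^\infty\big[f(s+t)\bar F(s+\lambda-t)-f(s-t)\bar F(s+\lambda+t)\big]\,ds.\tag{2.6}$$

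**Lemma 2.1.3.** Assume (A1), and let $t>0$.

(i) We have $G(t,\lambda)\ge0$. The inequality is strict if $t<b$ and $\lambda<b+t$.

(ii) Let $n\ge2$, $a_1=0$ and $a_2,\dots,a_n\ge0$. Put $Y_k=\min_{j\le k}j^{-1}\sum_{l\le j}(Z_l+a_l)$. Then $P(|Y_k|>t)$ is nonincreasing in $k$, and
$$P(|Y_n|>t)\le P(|Z_1|>t)-G(t,a_2).$$

*Proof.* (i) The integrand in (2.6) equals
$$\int_\lambda^\infty\big[f(s+t)f(s-t+y)-f(s-t)f(s+t+y)\big]\,dy,$$
which is nonnegative by (2.3). If $t<b$, the integrand is continuous at $s=0$. Its value there is $f(t)P(|Z_1-\lambda|<t)$, which is positive when $\lambda<b+t$.

(ii) Write $\mathbf a^{(k)}=(a_1,\dots,a_k)$. For every real $c$ and $k\ge2$,
$$P(Y_{k-1}>c)-P(Y_k>c)=Q_k(\mathbf a^{(k)}-c\mathbf 1).$$
The variables $Y_k$ have no atoms. Taking $c=t$ and $c=-t$ and subtracting, we get
$$P(|Y_{k-1}|>t)-P(|Y_k|>t)=Q_k(\mathbf a^{(k)}-t\mathbf 1)-Q_k(\mathbf a^{(k)}+t\mathbf 1).$$
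This is nonnegative by Lemma 2.1.2, and it equals $G(t,a_2)$ for $k=2$. Since $Y_1=Z_1$, summing over $k$ completes the proof. ∎

Lemma 2.1.3 settles the two extreme coordinates of (2.2). The following deterministic lemma reduces an interior coordinate to two extreme ones. Empty sums are $0$.

**Lemma 2.1.4.** Fix $\mathbf x\in\mathbb R^p$ and an index $i$, and let $T=\delta_i^*(\mathbf x)$. Put
$$\alpha=\max_{j\le i}\sum_{l=j}^{i-1}x_l,\qquad\beta=\max_{k\ge i}\sum_{l=i+1}^k(-x_l),$$
$$U=\max_{j\le i}\frac{x_j+\dots+x_i-\beta I(j<i)}{i-j+1},\qquad V=\min_{k\ge i}\frac{x_i+\dots+x_k+\alpha I(k>i)}{k-i+1}.$$
Then, for every $t\ge0$,
$$I(|T|>t)+I(|x_i|>t)\le I(|U|>t)+I(|V|>t).\tag{2.7}$$

*Proof.* Let
$$A(c)=\max_{j\le i}\sum_{l=j}^{i-1}(x_l-c),\qquad B(c)=\max_{k\ge i}\sum_{l=i+1}^k(c-x_l).$$
Both functions are nonnegative. The function $A$ is nonincreasing with $A(0)=\alpha$, and $B$ is nondecreasing with $B(0)=\beta$. Clearing the denominators in the definitions shows that

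- $T-c$ has the sign of $x_i-c+A(c)-B(c)$;
- $U-c$ has the sign of $x_i-c+(A(c)-\beta)_+$;
- $V-c$ has the sign of $x_i-c-(B(c)-\alpha)_+$.

Also $V\le x_i\le U$.

Suppose that $T>t$. Since $B(t)\ge\beta$, we have $x_i-t+A(t)-\beta>0$, so $U>t$. Since $A(t)\le\alpha$, we also have $x_i-t-(B(t)-\alpha)>0$. If in addition $x_i>t$, this gives $V>t$. Finally, $x_i>t$ by itself implies $U>t$. Thus
$$I(T>t)+I(x_i>t)\le I(U>t)+I(V>t).$$

Suppose next that $T<-t$. Since $A(-t)\ge\alpha$, we have $x_i+t-(B(-t)-\alpha)<0$, so $V<-t$. Since $B(-t)\le\beta$, we also have $x_i+t+A(-t)-\beta<0$. If in addition $x_i<-t$, this gives $U<-t$. Finally, $x_i<-t$ by itself implies $V<-t$. Thus
$$I(T<-t)+I(x_i<-t)\le I(U<-t)+I(V<-t).$$
Adding the two inequalities gives (2.7). ∎

Let $\pi_n=\binom{2n}{n}4^{-n}$. By the Sparre Andersen theorem (Feller, 1971, Chapter XII), $\pi_n$ is the probability that the first $n$ partial sums of i.i.d. continuous symmetric variables are all nonpositive. We can now prove the main result.

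**Theorem 2.1.1.** Assume (A1). Fix $i$, and suppose that $\theta_j\le\theta_i\le\theta_k$ whenever $j\le i\le k$. This holds, in particular, for every $\boldsymbol\theta\in\Theta_0$. Then, for every $t>0$,
$$\begin{aligned}
&P_{\boldsymbol\theta}(|\delta_i^*-\theta_i|\le t)-P_{\boldsymbol\theta}(|X_i-\theta_i|\le t)\\
&\qquad\ge\ \pi_{i-1}\,G(t,\theta_{i+1}-\theta_i)+\pi_{p-i}\,G(t,\theta_i-\theta_{i-1})\ \ge\ 0,
\end{aligned}\tag{2.8}$$
where a term involving $\theta_0$ or $\theta_{p+1}$ is omitted. The lower bound is positive if $t<b$ and $|\theta_l-\theta_i|<b+t$ for a neighbouring index $l=i\pm1$. In particular, it is always positive if $f>0$ on $\mathbb R$.

*Proof.* Since $\boldsymbol\delta^*(\mathbf x+c\mathbf 1)=\boldsymbol\delta^*(\mathbf x)+c\mathbf 1$, we may take $\theta_i=0$. Apply Lemma 2.1.4 to $\mathbf x=\mathbf X$, and write $q=P(|Z_i|>t)$.

Let $i<p$. The variable $\alpha\ge0$ is a function of $X_1,\dots,X_{i-1}$, so it is independent of $Z_i,\dots,Z_p$. Given $\alpha$, the variable $V$ has the form of $Y_{p-i+1}$ in Lemma 2.1.3. The errors are $Z_i,\dots,Z_p$, and the shifts are the nonnegative numbers $0,\ \theta_{i+1}+\alpha,\ \theta_{i+2},\dots,\theta_p$. Hence
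$$P(|V|>t)\le q-E\,G(t,\theta_{i+1}+\alpha)\le q-P(\alpha=0)\,G(t,\theta_{i+1}).$$
Since $X_l\le Z_l$ for $l<i$, we have $P(\alpha=0)\ge\pi_{i-1}$. If $i=p$, then $V=Z_i$ and $P(|V|>t)=q$.

Let $i>1$. The variable $\beta\ge0$ is independent of $Z_1,\dots,Z_i$. Given $\beta$, the variable $-U$ has the form of $Y_i$. The errors are $-Z_i,\dots,-Z_1$, and the shifts are the nonnegative numbers $0,\ \beta-\theta_{i-1},\ -\theta_{i-2},\dots,-\theta_1$. As $P(\beta=0)\ge\pi_{p-i}$, we obtain
$$P(|U|>t)\le q-\pi_{p-i}\,G(t,-\theta_{i-1}).$$
If $i=1$, then $U=Z_i$ and $P(|U|>t)=q$.

Taking expectations in (2.7) gives (2.8). The statements on positivity follow from Lemma 2.1.3(i). ∎

**Corollary 2.1.1.** Under (A1) and (A2), $R(\boldsymbol\theta,\boldsymbol\delta^*)\le R(\boldsymbol\theta,\mathbf X)$ for all $\boldsymbol\theta\in\Theta_0$.

Suppose further that $\mathbf X$ has finite risk and that some $W_i$ is nonconstant on $(0,b)$. Then the inequality is strict when $\theta_1=\dots=\theta_p$. If also $b=\infty$, it is strict on all of $\Theta_0$.

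*Proof.* For an error $e$, write $EW_i(e)=\int_0^\infty P(W_i(e)>y)\,dy$. Apart from its endpoints, the set $\{W_i>y\}$ is $\{z:|z|>t_y\}$ for some $t_y\in[0,\infty]$. The errors of both estimators have no atoms, so (2.8) gives the inequality.

If $W_i(t_1)<W_i(t_2)$ with $0<t_1<t_2<b$, then $t_y\in[t_1,t_2]$ for all $y\in[W_i(t_1),W_i(t_2))$. Strictness therefore follows from the last part of the theorem. ∎

The estimator $\boldsymbol\delta^*$ does not involve $f$. This allows an extension to dependent errors.

**Corollary 2.1.2.** Let $Z_l=\xi+\varepsilon_l$, $l=1,\dots,p$. Suppose that, conditionally on some random element $\Lambda$:

- $\xi,\varepsilon_1,\dots,\varepsilon_p$ are independent;
- $\xi$ is symmetric and unimodal about $0$, possibly degenerate;
- the $\varepsilon_l$ have a common even log-concave density, which may depend on $\Lambda$.

Then (1.1) holds for all $i$, $t>0$ and $\boldsymbol\theta\in\Theta_0$. Consequently $R(\boldsymbol\theta,\boldsymbol\delta^*)\le R(\boldsymbol\theta,\mathbf X)$ under (A2).

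*Proof.* Condition on $\Lambda$. We have $\delta_i^*(\mathbf X)-\theta_i=\xi+e$, where $e=\delta_i^*(\boldsymbol\theta+\boldsymbol\varepsilon)-\theta_i$ is independent of $\xi$. By Theorem 2.1.1, $|e|$ is stochastically smaller than $|\varepsilon_i|$. The function $z\mapsto P(|\xi+z|\le t\mid\Lambda)$ is even and nonincreasing in $|z|$. This gives (1.1) conditionally on $\Lambda$, and hence unconditionally. ∎

**Remark 2.1.1.** Theorem 2.1.1 needs no ordering among the parameters on either side of $\theta_i$. It therefore gives an improved estimator under an arbitrary partial order. For each $i$, list the indices known to lie below $i$, then $i$, then those known to lie above $i$, and apply (2.2) to this list. The resulting coordinates satisfy (1.1), although together they need not obey the partial order. Coordinatewise constructions of this kind were used by Hwang and Peddada (1994).

**Remark 2.1.2.** For $p=2$, convexity can be dropped under (A1) for every estimator $(X_1-\psi(D),X_2+\psi(D))$, $D=X_2-X_1$, considered by Garg and Misra (2023). Their own conditioning argument shows this. The two errors are $\bar Z\mp\{\psi(D)+D/2-(\theta_2-\theta_1)/2\}$, where $\bar Z=(Z_1+Z_2)/2$. Given $D$, the variable $\bar Z$ has an even log-concave density. Replacing $\psi(D)$ by $\max\{\psi(D),-D/2\}$ does not increase the absolute value of the term in braces, so it does not increase the risk under (A2).

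For $p=3$, the corresponding statement about arbitrary equivariant estimators is already false, even for normal errors. Take $W_i(z)=I(|z|>1)$ and $\boldsymbol\theta=\mathbf 0$. Use $(\bar X+3M,\bar X,\bar X)$ when $X_2>\bar X$, and $(\bar X,\bar X,\bar X-3M)$ otherwise. As $M\to\infty$, the risk of this estimator tends to $1+2P(|\bar X|>1)<3$. Its isotonic regression is $(\bar X\pm M)\mathbf 1$, whose risk tends to $3$.

### 2.2. Necessity of a Tail Condition

With a common convex loss, pooling helps whatever the error distribution. The next theorem shows that this is not so for (1.1).

**Theorem 2.2.1.** Let $Z_1,\dots,Z_p$ be i.i.d. with an even continuous density $f$ which is nonincreasing on $[0,\infty)$. Suppose that, for some $i$, (1.1) holds for all $t>0$ and all $\boldsymbol\theta\in\Theta_0$. Then
$$\bar F(\lambda)\le\tfrac12e^{-f(0)\lambda},\qquad\lambda\ge0.\tag{2.9}$$
In particular, for $f(z)\propto e^{-|z|^\nu}$ with $\nu>0$, and for any $p\ge2$, (1.1) holds for all $t$ and $\boldsymbol\theta\in\Theta_0$ if and only if $\nu\ge1$.

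*Proof.* By the symmetry $(x_1,\dots,x_p)\mapsto(-x_p,\dots,-x_1)$, we may assume that $i<p$. Take $\theta_i=0$ and $\theta_{i+1}=\lambda$. Set the earlier parameters equal to $-M$ and the later ones equal to $M$.

For each realization of the errors and all large $M$, the estimate $\delta_i^*$ equals
$$Y=\min\{Z_1,(Z_1+Z_2+\lambda)/2\},$$
after relabelling $Z_i,Z_{i+1}$ as $Z_1,Z_2$. Hence $P(|Y|\le t)\ge P(|Z_1|\le t)$ for all $t>0$.

The variable $Y$ has the continuous density
$$y\mapsto f(y)\bar F(y-\lambda)+2\int_y^\infty f(s)f(2y-s-\lambda)\,ds.$$
Letting $t\downarrow0$ shows that its value at $0$ is at least $f(0)$. Therefore
$$f(0)\bar F(\lambda)\le2\int_0^\infty f(s)f(s+\lambda)\,ds\le f(\lambda).$$
So $e^{f(0)\lambda}\bar F(\lambda)$ is nonincreasing on $[0,\infty)$, which gives (2.9).

For $\nu<1$ the bound (2.9) fails, and for $\nu\ge1$ Theorem 2.1.1 applies. ∎

The Laplace density is covered by Theorem 2.1.1 and gives equality in (2.9). The necessary bound therefore cannot be improved.

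### 2.3. The Brewster–Zidek Type Estimator for $p\ge3$

In this subsection $W_i(z)=z^2$. The Brewster–Zidek type estimator $\boldsymbol\delta^{B}$ is the posterior mean under Lebesgue measure on $\Theta_0$.

For $p=2$ and an exchangeable, centrally symmetric density with finite variance, it corresponds to
$$\psi(t)=-\tfrac12E(Z_2-Z_1\mid Z_2-Z_1\le t).$$
This function decreases to $0$. So the risk of $\boldsymbol\delta^B$ is at most that of $\mathbf X$, by Theorem 2.2.1 of Garg and Misra (2023). For i.i.d. normal errors the same is true for every $p$ (Hartigan, 2004).

These two results have no common generalization, even among spherically symmetric laws covered by Corollary 2.1.2.

**Theorem 2.3.1.** Let $p\ge3$, and let $\mathbf Z$ have the law $(1-\epsilon)N_p(\mathbf 0,\epsilon I_p)+\epsilon N_p(\mathbf 0,I_p)$. There is a constant $c>0$, depending only on $p$, such that, for all small $\epsilon>0$,
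$$\frac{R(\mathbf 0,\boldsymbol\delta^B)}{R(\mathbf 0,\mathbf X)}\ge c\Big(\log\frac1\epsilon\Big)^{p-2}.$$

*Proof.* Let $d=p-1$, $\mathcal H=\mathbf 1^\perp$ and $C=\Theta_0\cap\mathcal H$. Let $\Pi$ be the orthogonal projection on $\mathcal H$. Put $\sigma=\sqrt\epsilon$, and let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$ on $\mathcal H$. Then $\Pi\mathbf Z$ has the density $g=(1-\epsilon)\phi_\sigma+\epsilon\phi_1$. The constants $c_1,c_2,\dots$ below are positive and depend only on $p$.

Fix a unit vector $v\in\mathcal H$ with strictly increasing coordinates. For nonzero $\eta\in C$,
$$\langle v,\eta\rangle=\frac1p\sum_{j<k}(v_k-v_j)(\eta_k-\eta_j)>0.$$
By compactness, there is $\gamma>0$ such that $\langle v,\eta\rangle\ge2\gamma\|\eta\|$ on $C$.

Integrating out the direction $\mathbf 1$ gives, with $y=\Pi\mathbf x$,
$$\langle v,\boldsymbol\delta^B(\mathbf x)\rangle=\frac{\int_C\langle v,\eta\rangle\,g(y-\eta)\,d\eta}{\int_Cg(y-\eta)\,d\eta}.\tag{2.10}$$

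Define $r>0$ by $\epsilon=r^{-d}e^{-r^2/2}$, so that $r^2\sim2\log(1/\epsilon)$ as $\epsilon\to0$. Let
$$E=\{\sigma\rho u:\ r\le\rho\le r+1/r,\ u\in\mathcal H,\ \|u\|=1,\ \|u+v\|\le\gamma\}.$$
For small $\epsilon$, we have $r\ge1$ and $E$ lies in the unit ball.

Let $y=\sigma\rho u\in E$. For $\eta\in C$ we have $\langle u,\eta\rangle\le-\gamma\|\eta\|$, and so $\|\rho u-\eta\|^2\ge r^2+2\gamma r\|\eta\|$. Since $C$ is a cone,
$$\int_C\phi_\sigma(y-\eta)\,d\eta=\int_C\phi_1(\rho u-\eta)\,d\eta\le e^{-r^2/2}\int_Ce^{-\gamma r\|\eta\|}\,d\eta=c_1\epsilon.$$
Thus the denominator in (2.10) is at most $(c_1+1)\epsilon$. The numerator is at least
$$\epsilon\inf_{\|y\|\le1}\int_C\langle v,\eta\rangle\,\phi_1(y-\eta)\,d\eta=c_2\epsilon.$$
Hence $\|\boldsymbol\delta^B(\mathbf x)\|\ge c_3$ whenever $\Pi\mathbf x\in E$.

In polar coordinates,
$$P_{\mathbf 0}(\Pi\mathbf X\in E)\ge c_4\int_r^{r+1/r}\rho^{d-1}e^{-\rho^2/2}\,d\rho\ge c_5\,r^{d-2}e^{-r^2/2}=c_5\,r^{2(p-2)}\epsilon.$$
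So $R(\mathbf 0,\boldsymbol\delta^B)\ge c_3^2c_5\,r^{2(p-2)}\epsilon$. On the other hand, $R(\mathbf 0,\mathbf X)=p\{(1-\epsilon)\epsilon+\epsilon\}\le2p\epsilon$. The result follows. ∎

## 3. An Application: The Balanced One-Way Layout

Let $Y_{ij}=\theta_i+e_{ij}$ for $1\le i\le p$ and $1\le j\le n$. Suppose that the $e_{ij}$ are i.i.d. with an even log-concave density, which may be unknown. Summarize the $i$th sample by
$$X_i=\sum_{j=1}^nc_jY_{i(j)},\qquad c_j=c_{n+1-j},\quad\sum_jc_j=1,$$
where $Y_{i(1)}\le\dots\le Y_{i(n)}$ are its order statistics. This includes the sample mean, the median, symmetrically trimmed means and the midrange.

The joint density of the order statistics is log-concave. By Prékopa's theorem, $X_i-\theta_i$ has a log-concave density, and the symmetry of the $c_j$ makes this density even. So (A1) holds. Isotonizing any of these summaries therefore improves every coordinate under every loss satisfying (A2). In particular, recentring a fixed-width confidence interval $X_i\pm t$ at $\delta_i^*$ never lowers its coverage.

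For a numerical illustration, take $n=1$ and $f(z)=e^{-|z|}/2$. Then
$$G(t,0)=P(Z_1>t)-P(Z_1+Z_2>2t)=\tfrac12e^{-t}-\tfrac12(1+t)e^{-2t}.$$
The interval $X_1\pm\log20$ has coverage $0.95$. If $\theta_1=\theta_2$, then (2.8) shows that $\delta_1^*\pm\log20$ has coverage at least $0.97$. This holds for every $p$ and all values of the remaining ordered parameters.

## 4. Conclusions

The two bivariate improvements of Garg and Misra (2023) behave differently in higher dimensions. Under symmetric log-concave errors, the Stein type estimator improves on the BLEE in every dimension, in every coordinate, and for every symmetric bowl-shaped loss. The Brewster–Zidek type estimator can be arbitrarily worse than the BLEE once $p\ge3$, even under squared error.

Section 2.2 and Remark 2.1.2 show that some restriction on the density and on the initial estimator is unavoidable for this class of losses. Our proof also uses a common error density, in the time reversal step of Lemma 2.1.2. For normal errors, Kelly (1989) allows unequal weights. We do not know whether (1.1) holds for the weighted isotonic regression of log-concave sample means based on unequal sample sizes.
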